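# Equilibrium Lattices without Strategy Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pseudo quasi-supermodular games of Che, Kim, and Kojima, strategy sets need not be lattices, and the equilibrium set is only known to be a complete pseudo lattice. We ask which order structures it can really have. The pure equilibria form a complete lattice if all but at most three of them are strict, or if payoffs are strictly pseudo quasi-supermodular in own strategy. For finite equilibrium sets, we determine exactly which points can be strict. We then turn to mixed strategies, in pseudo supermodular games with compact metrizable strategy sets and Borel payoffs. If pseudo supermodularity in own strategy is strict, the set of *all* Nash equilibria is a complete lattice under stochastic dominance, although neither the pure nor the mixed strategies need form one. This covers almost every finite pseudo supermodular game.

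## 1 Introduction

The equilibria of a game with strategic complementarities form a complete lattice (Zhou, 1994). So any collection of equilibria has a least equilibrium above it and a greatest equilibrium below it. This structure is usually understood as inherited from the strategy sets, which are assumed to be lattices.

Che, Kim, and Kojima (2026), henceforth CKK, remove that assumption. They work on *pseudo lattices*, where two points may have several minimal upper bounds, and they impose complementarity at each of those bounds. Existence and comparative statics survive, but the equilibrium set is now only shown to be a complete pseudo lattice. For a finite set, this says just that it has a largest and a smallest element. At the level of their fixed-point theorem nothing more can be said, since the identity map fixes every point of the domain.

Best responses, however, come from optimization. This raises a question: **which pseudo lattices can actually be equilibrium sets?**

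The smallest non-lattice domain suggests the answer. Let
$$P_6=\{0,a,b,c,d,1\},\qquad 0<a,b<c,d<1,$$
where $a,b$ are incomparable and so are $c,d$. Suppose a player wants to match her opponent, so that $x$ is her unique best response to $x$. Against $a$ she prefers $a$ to $0$, and by single crossing she also does so against $c$. Since $d$ is a minimal upper bound of $a$ and $b$, complementarity makes her prefer $d$ to $b$. Since $b$ is a maximal lower bound of $c$ and $d$, it then makes her prefer $1$ to $c$. So $c$ is not a best response to $c$. The identity map is monotone, but it cannot be her best-response function.

We show that this obstruction is general, and that it restores the lattice.

Our first results concern pure strategies in pseudo quasi-supermodular games. The equilibria form a complete lattice if they are all strict, or if own-strategy complementarity is strict (Theorem 2). More precisely, a failure of the lattice property requires four equilibria arranged like $a,b,c,d$ above, and none of the four can be strict. For finite equilibrium sets this is the only restriction on the location of strict equilibria (Theorem 3).

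Our main result concerns mixed strategies, the leading non-lattice domain in CKK. Consider a pseudo supermodular game with compact metrizable strategy sets and Borel payoffs that are strictly pseudo supermodular in own strategy. Then all Nash equilibria, pure and mixed, form a complete lattice under stochastic dominance, and the pure ones form a complete sublattice (Theorem 4). No continuity in opponents' strategies is needed. The conclusion holds for almost every finite pseudo supermodular game. It can fail without the strictness assumption, even when every pure equilibrium is strict.

Theorems 2 and 4 also sharpen comparative statics. Under their hypotheses, after a parameter rises, any *set* of old equilibria has a least new equilibrium above it.

**Related Literature.** The lattice structure of pure equilibria is due to Vives (1990) and Zhou (1994) for supermodular games, and to Calciano (2007) and Yu (2024) for the quasi-supermodular games of Milgrom and Shannon (1994). All of these assume lattice strategy sets. Theorem 2 includes lattice strategy sets as one of three alternative hypotheses. On general ordered sets, Markowsky (1976) and CKK obtain chain completeness of fixed points, and Sabarwal (2025) obtains order-nearest comparisons of equilibria from monotone selections. The identity on $P_6$ shows that monotonicity alone cannot deliver joins.

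The closest antecedent of Theorem 4 is Echenique (2003). He proves that mixed equilibria form a complete lattice when strategy sets are one-dimensional, and shows that his approach breaks down in higher dimensions because lotteries no longer form a lattice. CKK obtain largest and smallest mixed equilibria in the multidimensional case. Our strictness assumption is vacuous in one dimension. To our knowledge, Theorem 4 is new even for strategy sets such as $\{0,1\}^2$ or $[0,1]^n$.

We borrow three devices. Restricting best responses to an upper set goes back to Tarski (1955) and Zhou (1994). That strict supermodularity orders the maximizers appears in Topkis (1998). Describing a lottery on a chain by a monotone function of a uniform draw is familiar from Lovász (1983), and resembles the monotone strategies of Van Zandt and Vives (2007). The new ingredient is a separation theorem for individual choice (Theorem 1), which supplies the upper bound that a join would otherwise provide.

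Section 2 collects definitions and known facts, and Section 3 proves the separation theorem. Sections 4 and 5 treat pure and mixed equilibria. Section 6 concludes. Longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Domains

Let $X$ be a partially ordered set, and write $U_x=\{y:y\ge x\}$ and $L_x=\{y:y\le x\}$. Let $x\curlyvee y$ be the set of minimal upper bounds of $\{x,y\}$, and $x\curlywedge y$ the set of maximal lower bounds.

We call $X$ a **complete pseudo lattice** if it has largest and smallest elements and every nonempty chain has a supremum and an infimum. By CKK's Theorem 1, this agrees with their definition. Any compact space with a closed order and with largest and smallest elements qualifies (CKK, Corollary 1).

**Fact 1.** *In a complete pseudo lattice, every upper bound of a set lies above a minimal upper bound of that set, and dually.*

**Fact 2.** *A nondecreasing self-map $\Phi$ of a complete pseudo lattice has a smallest fixed point, which lies below every $x$ with $\Phi(x)\le x$.*

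Fact 1 is Zorn's lemma. Fact 2 follows by transfinite iteration from the smallest element (Markowsky, 1976).

A **bowtie** in an ordered set $P$ consists of points $a,b\le c,d$ such that no $z\in P$ satisfies $a,b\le z\le c,d$. Its four **corners** are necessarily distinct. A lattice has no bowtie.

### 2.2 Objectives and games

Let $X$ be a complete pseudo lattice and $f:X\to\mathbb R$. The following conditions are required for all incomparable $x,y$, all $w\in x\curlyvee y$, and all $m\in x\curlywedge y$. The function $f$ is:

- **pseudo quasi-supermodular** if $f(x)\ge f(m)$ implies $f(w)\ge f(y)$, and $f(x)>f(m)$ implies $f(w)>f(y)$;
- **strictly pseudo quasi-supermodular** if $f(x)\ge f(m)$ implies $f(w)>f(y)$;
- **(strictly) pseudo supermodular** if $f(x)+f(y)\le(<)\ f(w)+f(m)$.

The non-strict conditions hold automatically for comparable pairs. Each cardinal condition implies its ordinal counterpart. All four are unaffected by reversing the order.

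The function $f$ is **order upper semicontinuous** if, for every nonempty chain $C$, its limit superior along increasing $C$ is at most $f(\sup C)$, and its limit superior along decreasing $C$ is at most $f(\inf C)$. An **objective** is a pseudo quasi-supermodular, order upper semicontinuous function. Write $M(f)=\arg\max_X f$.

Write $g\succeq f$ if, for all $x\le x'$,
$$f(x')\ge(>)\,f(x)\quad\Longrightarrow\quad g(x')\ge(>)\,g(x).$$
A family $u(x,t)$ satisfies **single crossing** if $u(\cdot,t')\succeq u(\cdot,t)$ whenever $t'\ge t$. It has **increasing differences** if $u(x',t)-u(x,t)$ is nondecreasing in $t$ whenever $x'\ge x$.

**Fact 3** (CKK, Theorem 4 and Proposition 1). *Let $f$ and $g$ be objectives.*

*(i) $M(f)$ is nonempty and contains all minimal upper bounds and maximal lower bounds of its nonempty subsets.*

*(ii) If $g\succeq f$, $x\in M(f)$ and $x'\in M(g)$, then $x\curlywedge x'\subset M(f)$ and $x\curlyvee x'\subset M(g)$.*

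A game has a finite player set $I$, complete pseudo lattices $S_i$, and bounded payoffs $u_i$ on $S=\prod_iS_i$. Products carry the product order. The game is **pseudo quasi-supermodular** if each $u_i(\cdot,s_{-i})$ is an objective and $u_i$ satisfies single crossing in $(s_i,s_{-i})$. It is **pseudo supermodular** if, in addition, $u_i$ is pseudo supermodular in $s_i$ and has increasing differences in $(s_i,s_{-i})$.

We write $\mathcal E$ for the set of pure Nash equilibria. An equilibrium is **strict** if each player's strategy is her unique best response.

## 3 Individual Choices

### 3.1 A separation theorem

For an objective $f$, let
$$D(f)=\{x\in X: f(x)\ge f(y)\text{ for all }y\le x\}$$
be the set of choices from which no downward move is profitable.

**Lemma 1.** *Let $f$ be an objective.*

*(i) If $a\in D(f)$, $y\in X$ and $w\in a\curlyvee y$, then $f(w)\ge f(y)$.*

*(ii) $M(f)$ has a largest element, which is also the largest element of $D(f)$.*

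*(iii) $D(f)$ contains every minimal upper bound of each of its subsets.*

*(iv) If $g\succeq f$, then $D(f)\subset D(g)$.*

Call a point $c$ **firm** for $f$ if
$$a\in D(f)\ \text{ and }\ a,b\le c\quad\Longrightarrow\quad a\curlyvee b\subset L_c .$$
An ordinary upper bound of $a$ and $b$ dominates *some* minimal upper bound. A firm one dominates *all* of them, provided $a\in D(f)$. The largest element of $X$ is firm for every $f$.

**Proposition 1.** *A maximizer $c$ of an objective $f$ is firm in each of the following cases:*

*(a) $X$ is a lattice;*

*(b) $c$ is the largest maximizer;*

*(c) $f$ is strictly pseudo quasi-supermodular.*

*Proof.* Case (a) is immediate. For the others, let $a\in D(f)$ and $a,b\le c$, and suppose some $w\in a\curlyvee b$ satisfies $w\not\le c$. Minimality of $w$ rules out $w>c$, so $w$ and $c$ are incomparable.

By Fact 1, choose $m\in w\curlywedge c$ with $m\ge b$. Now $w$ is an upper bound of $\{a,m\}$, and every upper bound of $\{a,m\}$ is one of $\{a,b\}$. Hence $w\in a\curlyvee m$, and Lemma 1(i) gives $f(w)\ge f(m)$.

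Take $v\in w\curlyvee c$, so that $v>c$. Pseudo quasi-supermodularity gives $f(v)\ge f(c)$, which contradicts (b). Its strict version gives $f(v)>f(c)$, which contradicts the optimality of $c$. ∎

**Theorem 1** (Separation). *Let $(f_k)_{k\in K}$ be objectives on a complete pseudo lattice $X$, and let $c_k$ be firm for $f_k$. Then*
$$Z=\bigcap_{k\in K}\big(D(f_k)\cap L_{c_k}\big)$$
*has a largest element.*

*Proof.* The set $Z$ contains the smallest element of $X$. By Lemma 1(iii), it contains the supremum of each of its chains. So it has a maximal element $z$.

Let $a\in Z$ and $w\in a\curlyvee z$. For every $k$, Lemma 1(iii) gives $w\in D(f_k)$, and firmness gives $w\le c_k$. Thus $w\in Z$, so $w=z$ and $a\le z$. ∎

A single point therefore lies above every element of $Z$ and below every $c_k$. In a lattice one would take a join. Here the objectives produce the point.

### 3.2 Extending optimal choices

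**Corollary 1** (Extension). *Let $u(\cdot,t)$, $t\in T$, be objectives satisfying single crossing, and let $\bar x(t)$ be the largest maximizer. For every ordered set $\hat T$ containing $T$ as an ordered subset, $\bar x$ extends to a nondecreasing map $\hat T\to X$.*

*Proof.* For $\tau\in\hat T$, take the largest element of $\bigcap_{t\in T,\,t\ge\tau}D(u(\cdot,t))$, which exists by Theorem 1. The intersection grows with $\tau$. For $\tau\in T$ it equals $D(u(\cdot,\tau))$, whose largest element is $\bar x(\tau)$. ∎

The extension takes its values in $X$ itself. Since $\hat T$ may be a complete lattice, largest optimal choices always factor through a complete lattice. The identity on $P_6$ has no such extension: a new parameter between $a,b$ and $c,d$ could not be assigned a value.

## 4 Pure-Strategy Nash Equilibria

### 4.1 Lattice structure and comparative statics

Let $\Gamma(t)$ be games on the same strategy sets, indexed by an ordered set $T$, with pure equilibrium sets $\mathcal E(t)$. A single game is the case in which $T$ is a singleton.

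**Theorem 2.** *Let the games $\Gamma(t)$ be pseudo quasi-supermodular, with each $u_i$ satisfying single crossing in $(s_i,t)$. Suppose that for every $t$, every $e\in\mathcal E(t)$ and every player $i$, at least one of the following holds:*

*(a) $S_i$ is a lattice;*

*(b) $e_i$ is her largest best response;*

*(c) $u_i(\cdot,e_{-i},t)$ is strictly pseudo quasi-supermodular.*

*Then, for every $t$:*

*(i) $\mathcal E(t)$ is a nonempty complete lattice.*

*(ii) For every $A\subset\bigcup_{t'\le t}\mathcal E(t')$, some $e^*\in\mathcal E(t)$ is an upper bound of $A$ and lies below every upper bound of $A$ in $\bigcup_{t''\ge t}\mathcal E(t'')$.*

Condition (b) holds at every strict equilibrium. Condition (c) allows ties between comparable strategies.

The proof uses Theorem 1 to find a profile $w$ that lies above $A$, lies below all equilibria above $A$, and admits no profitable downward deviation. Iterating the least best response above $w$ then yields $e^*$.

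In finite games with unique best responses, the lattice has a concrete explanation.

**Corollary 2.** *Consider a finite pseudo quasi-supermodular game with unique best responses to pure profiles. Each $S_i$ embeds in a finite lattice $\hat S_i$, and there is a supermodular game on $\prod_i\hat S_i$ with the following property. Each player's best response to any pure profile is unique and lies in $S_i$, and on $S$ it is her original best response.*

Such a game is thus best-response equivalent to a lattice game from which some unused strategies have been deleted. The original order on strategies is kept throughout.

### 4.2 The role of ties

Some hypothesis is needed in Theorem 2, since constant payoffs make every profile an equilibrium. The next result locates the ties that a failure requires.

**Theorem 3** (Characterization).

*(i) In a pseudo quasi-supermodular game, no strict equilibrium is a corner of a bowtie in $\mathcal E$.*

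*(ii) Let $P$ be a finite ordered set with largest and smallest elements. There is a finite two-player pseudo supermodular game in which $\mathcal E$ is order-isomorphic to $P$ and the strict equilibria are exactly the points that are corners of no bowtie.*

**Corollary 3.** *If a pseudo quasi-supermodular game has at most three non-strict pure equilibria, then $\mathcal E$ is a complete lattice.*

Taking $P=P_6$ in Theorem 3(ii) shows that three cannot be replaced by four. Theorem 3 also shows that the finite equilibrium sets of pseudo quasi-supermodular games whose pure equilibria are all strict are exactly the finite lattices.

## 5 Mixed-Strategy Nash Equilibria

Assume now that each $S_i$ is a compact metrizable space with a closed order and with largest and smallest elements. Assume also that payoffs are Borel measurable on $S$.

Order $\Sigma_i=\Delta(S_i)$ by stochastic dominance: $\sigma_i\le\sigma_i'$ if $\int g\,d\sigma_i\le\int g\,d\sigma_i'$ for every bounded nondecreasing Borel function $g$. Then $\Sigma=\prod_i\Sigma_i$ is a complete pseudo lattice (CKK, Example 2). It generally fails to be a lattice, even when each $S_i$ is one. Let $\mathcal N\subset\Sigma$ be the set of all Nash equilibria.

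### 5.1 The lattice of all equilibria

Ruling out ties is not an option here, because a player who randomizes is indifferent. Nor is it enough that the pure equilibria be strict.

**Example 1.** Two players choose from $\{0,1\}^2$, and each is paid the number of coordinates on which their choices agree. The game is supermodular and its four pure equilibria are strict.

Consider the symmetric profiles in which both players randomize equally over:

| Profile | Support |
|---|---|
| $\alpha$ | $(0,0)$ and $(1,0)$ |
| $\alpha'$ | $(0,0)$ and $(0,1)$ |
| $\gamma$ | $(0,0)$ and $(1,1)$ |
| $\gamma'$ | $(1,0)$ and $(0,1)$ |

These are the lotteries of Kamae, Krengel, and O'Brien (1977). All four profiles are equilibria, and $\alpha,\alpha'\le\gamma,\gamma'$.

In a profile between the two pairs, each coordinate would equal $1$ with probability $1/2$. But two ordered lotteries on $\{0,1\}^2$ with the same marginals coincide, so this profile would equal both $\gamma$ and $\gamma'$. Hence $\mathcal N$ contains a bowtie.

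The example depends on each player's two decisions being exactly separable. Strict complementarity between them, however small, removes the problem.

**Theorem 4.** *Let the games $\Gamma(t)$ be pseudo supermodular and satisfy the assumptions of this section. Suppose each $u_i$ is strictly pseudo supermodular in $s_i$ and has increasing differences in $(s_i,t)$. Then, for every $t$:*

*(i) $\mathcal N(t)$ is a nonempty complete lattice.*

*(ii) For every $A\subset\bigcup_{t'\le t}\mathcal N(t')$, some $\sigma^*\in\mathcal N(t)$ is an upper bound of $A$ and lies below every upper bound of $A$ in $\bigcup_{t''\ge t}\mathcal N(t'')$.*

*(iii) The supremum and infimum in $\mathcal N(t)$ of any set of pure equilibria are pure.*

Increasing differences need not be strict, so a player may ignore most of her opponents, as in network games. On a box in $\mathbb R^n$, the strictness assumption holds for twice continuously differentiable payoffs with positive cross-partials between own variables. Reversing all orders gives the counterpart of (ii) for lower bounds.

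Theorem 2 cannot simply be applied to the mixed extension, because expected utility need not be pseudo quasi-supermodular on $\Sigma_i$ (CKK, Example 4). Instead, we use the fact that each player's best responses form a chain, so that every equilibrium strategy has a quantile function. Different equilibria use different chains. Yet stochastic dominance between them still reduces to a comparison of quantiles, and we can apply Theorem 1 one quantile at a time.

To illustrate, add $\varepsilon s_{i1}s_{i2}$ to player $i$'s payoff in Example 1, with $0<\varepsilon<1$. Both $\alpha$ and $\alpha'$ remain equilibria, and they still have no join in $\Sigma$. Against any profile above both, $(1,1)$ is the unique best response. Their join in $\mathcal N$ is therefore the largest pure profile.

### 5.2 Finite games and perturbed games

**Corollary 4.** *Fix finite strategy sets with largest and smallest elements. The payoff profiles of pseudo supermodular games form a convex cone with nonempty interior, and $\mathcal N$ is a lattice at Lebesgue-almost every point of this cone.*

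In the class of Theorem 4, nothing further can be said about the order type of a finite equilibrium set.

**Proposition 2.** *Every finite lattice is order-isomorphic to $\mathcal N$ for some finite game satisfying the hypotheses of Theorem 4.*

Finally, consider the perturbed games through which CKK study perfect equilibria. Given nonnegative Borel measures $\mu_i$ with $\mu_i(S_i)<1$, player $i$ is restricted to lotteries with $\sigma_i(B)\ge\mu_i(B)$ for every Borel set $B$. CKK show that such a game has largest and smallest equilibria.

**Corollary 5.** *Under the hypotheses of Theorem 4, the Nash equilibria of each such perturbed game form a complete lattice.*

## 6 Concluding Remarks

CKK show that monotone comparative statics does not require strategies to form a lattice. The lattice structure of equilibria does not require it either. Their complementarity conditions produce that structure when equilibria are strict. The strict versions of those conditions produce it regardless of ties and, in the cardinal case, among mixed equilibria as well.

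Two questions are left open. First, Corollary 5 concerns each perturbed game separately, and we make no claim about the order structure of perfect equilibria. Second, Corollary 1 is necessary but not sufficient for a monotone map to be a unique optimal choice. The map from a two-point chain to $P_6$ with values $a$ and $c$ always extends, yet the argument in the Introduction rules it out. An exact condition would identify the observable content of complementarity on a pseudo lattice.

## References

Calciano, F. (2007): "Games with Complementarities," working paper, Université catholique de Louvain.

Che, Y.-K., J. Kim, and F. Kojima (2026): "Monotone Comparative Statics without Lattices," arXiv:1911.06442, version of March 2026.

Echenique, F. (2003): "Mixed Equilibria in Games of Strategic Complementarities," *Economic Theory*, 22, 33–44.

Kamae, T., U. Krengel, and G. L. O'Brien (1977): "Stochastic Inequalities on Partially Ordered Spaces," *Annals of Probability*, 5, 899–912.

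Lovász, L. (1983): "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, 235–257.

Markowsky, G. (1976): "Chain-Complete Posets and Directed Sets with Applications," *Algebra Universalis*, 6, 53–68.

Milgrom, P., and C. Shannon (1994): "Monotone Comparative Statics," *Econometrica*, 62, 157–180.

Nachbin, L. (1965): *Topology and Order*, Van Nostrand.

Sabarwal, T. (2025): "Order Nearest Comparative Statics of Equilibria," working paper, University of Kansas.

Tarski, A. (1955): "A Lattice-Theoretical Fixpoint Theorem and Its Applications," *Pacific Journal of Mathematics*, 5, 285–309.

Topkis, D. M. (1998): *Supermodularity and Complementarity*, Princeton University Press.

Van Zandt, T., and X. Vives (2007): "Monotone Equilibria in Bayesian Games of Strategic Complementarities," *Journal of Economic Theory*, 134, 339–360.

Vives, X. (1990): "Nash Equilibrium with Strategic Complementarities," *Journal of Mathematical Economics*, 19, 305–321.

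Yu, L. (2024): "Nash Equilibria of Quasisupermodular Games," arXiv:2406.13783.

Zhou, L. (1994): "The Set of Nash Equilibria of a Supermodular Game Is a Complete Lattice," *Games and Economic Behavior*, 7, 295–300.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** (i) Take $m\in a\curlywedge y$. Then $f(a)\ge f(m)$, so $f(w)\ge f(y)$.

(ii) By Fact 3(i), a minimal upper bound $\bar x$ of $M(f)$ belongs to $M(f)$, so it is the largest maximizer. Clearly $\bar x\in D(f)$. If $a\in D(f)$ and $w\in a\curlyvee\bar x$, then $w\in M(f)$ by (i). Hence $w=\bar x$ and $a\le\bar x$.

(iii) Let $w$ be a minimal upper bound of $Y\subset D(f)$. The set $L_w$ is a complete pseudo lattice. Minimal upper bounds and maximal lower bounds computed in $L_w$ are also such in $X$, so $f|_{L_w}$ is an objective. Moreover, $Y\subset D(f|_{L_w})$. By (ii), the largest maximizer of $f$ on $L_w$ is an upper bound of $Y$, so it equals $w$. Thus $w\in D(f)$.

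(iv) This is immediate from the definition of $\succeq$. ∎

The next lemma is used in both remaining appendices.

**Lemma 2.** *For an objective $f$ and $x\in D(f)$, the set $M(f)\cap U_x$ has a smallest element $\phi(f,x)$. If $g\succeq f$ is an objective, $x'\in D(g)$ and $x\le x'$, then $\phi(f,x)\le\phi(g,x')$.*

*Proof.* The set is nonempty by Lemma 1(ii). By Fact 1, it has a maximal lower bound above $x$. By Fact 3(i), this bound lies in $M(f)$, so it is the smallest element of the set.

Let $y=\phi(f,x)$ and $y'=\phi(g,x')$. Both lie above $x$, so some $m\in y\curlywedge y'$ lies above $x$. By Fact 3(ii), $m\in M(f)$. Hence $y\le m\le y'$. ∎

## Appendix B. Proofs for Section 4

Write $f_i^{s,t}=u_i(\cdot,s_{-i},t)$, and omit $t$ for a single game. Single crossing gives $f_i^{s',t'}\succeq f_i^{s,t}$ whenever $(s',t')\ge(s,t)$.

**Lemma 3.** *Let the games $\Gamma(t)$ be pseudo quasi-supermodular with single crossing in $(s_i,t)$. Suppose $w_i\in D(f_i^{w,t})$ for all $i$. Then some $e\in\mathcal E(t)$ satisfies $e\ge w$ and lies below every $c\in\mathcal E(t'')$ with $t''\ge t$ and $c\ge w$.*

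*Proof.* For $s\in U_w$, Lemma 1(iv) gives $w_i\in D(f_i^{s,t})$. Define $\Phi_i(s)=\phi(f_i^{s,t},w_i)$. By Lemma 2, $\Phi$ is a nondecreasing self-map of $U_w$. Its smallest fixed point $e$ is an equilibrium of $\Gamma(t)$.

For $c$ as in the statement,
$$\Phi_i(c)\le\phi(f_i^{c,t''},w_i)\le c_i .$$
Fact 2 gives $e\le c$. ∎

**Proof of Theorem 2.** We prove (ii). Let $U$ be the set of upper bounds of $A$ in $S$, and let
$$\mathcal C=\{(c,t''):t''\ge t,\ c\in\mathcal E(t'')\cap U\}.$$
Define
$$Z_i=\bigcap_{s\in U}D(f_i^{s,t})\ \cap\bigcap_{(c,t'')\in\mathcal C}\big(D(f_i^{c,t''})\cap L_{c_i}\big).$$
By Proposition 1, each $c_i$ is firm for $f_i^{c,t''}$. Pair the objectives in the first intersection with the largest element of $S_i$. Theorem 1 then shows that $Z_i$ has a largest element $w_i$.

Let $a\in A$, say $a\in\mathcal E(t')$ with $t'\le t$. Then $a_i\in D(f_i^{a,t'})$. By Lemma 1(iv), $a_i$ belongs to every set $D(\cdot)$ in the definition of $Z_i$. Also $a_i\le c_i$ for all $(c,t'')\in\mathcal C$. Hence $a_i\in Z_i$ and $a_i\le w_i$.

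It follows that $w\in U$, and therefore $w_i\in D(f_i^{w,t})$. By construction, $w\le c$ for all $(c,t'')\in\mathcal C$. Lemma 3 now supplies $e^*$.

By (ii), every subset of $\mathcal E(t)$, including the empty set, has a supremum in $\mathcal E(t)$. This proves (i). ∎

**Proof of Corollary 2.** Embed $S_i$ in its power set $\hat S_i$ by $x\mapsto L_x$. By Corollary 1, player $i$'s best-response function extends to a nondecreasing map $\beta_i:\hat S_{-i}\to S_i$. Define
$$\hat u_i(Y,\hat s_{-i})=\sum_{x\in Y}\Big(\mathbf 1\{x\le\beta_i(\hat s_{-i})\}-\tfrac12\Big).$$
This payoff is modular in $Y$, has increasing differences, and is uniquely maximized at $Y=L_{\beta_i(\hat s_{-i})}$. ∎

**Proof of Theorem 3.** (i) Let $a,b\le c,d$ be equilibria, and suppose $c$ is strict. By Fact 1, choose $w_i\in a_i\curlyvee b_i$ with $w_i\le d_i$. Since $a_i\in D(f_i^{c})$ and $c_i$ is firm for $f_i^c$, we also have $w_i\le c_i$.

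Both $a_i$ and $b_i$ belong to $D(f_i^w)$, so $w_i\in D(f_i^w)$ by Lemma 1(iii). Lemma 3 gives an equilibrium $e$ with $a,b\le w\le e\le c,d$. Thus the four points do not form a bowtie.

The case of $d$ is symmetric. The cases of $a$ and $b$ follow by reversing the order on every $S_i$, which preserves the class of games.

(ii) Let $R$ be the set of points of $P$ that are corners of no bowtie.

We first show that $\mathbf 1\{x\le c\}$ is pseudo supermodular in $x$ for each $c\in R$. Let $w\in x\curlyvee x'$ and $m\in x\curlywedge x'$. If at least one of $x,x'$ lies below $c$, so does $m$. If both do, some $p$ satisfies $x,x'\le p\le c,w$, because $c\in R$. Minimality gives $p=w$, so $w\le c$ as well. The required inequality follows. Dually, $\mathbf 1\{x\ge c\}$ is pseudo supermodular.

Let player 1 choose $x\in P$, and let player 2 choose $(y,z)\in\{0,1\}^R\times\{0,1\}^R$. Give both players the payoff
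$$u(x,y,z)=\sum_{c\in R}\Big[y_c\big(\mathbf 1\{x\ge c\}-\tfrac12\big)+(1-z_c)\big(\mathbf 1\{x\le c\}-\tfrac12\big)\Big].$$
It is pseudo supermodular in $x$ and modular in $(y,z)$. Each term is a product of two nondecreasing functions or of two nonincreasing functions, one of $x$ and one of $(y,z)$. So $u$ has increasing differences.

Player 2's unique best response $h(x)$ is given by $y_c=\mathbf 1\{x\ge c\}$ and $z_c=\mathbf 1\{x\not\le c\}$, and it is nondecreasing. Against $h(x)$, a strategy $x'$ is optimal exactly when it lies above every $c\in R\cap L_x$ and below every $c\in R\cap U_x$. In particular, $x$ is optimal, and it is uniquely so if $x\in R$.

Hence $\mathcal E=\{(x,h(x)):x\in P\}$ is isomorphic to $P$, and the points of $R$ are strict. By (i), no other point is strict. ∎

**Proof of Corollary 3.** By Theorem 3(i), $\mathcal E$ has no bowtie. It is a nonempty complete pseudo lattice (CKK, Proposition 3). Two distinct minimal upper bounds of a pair would form a bowtie with that pair. So each pair has a unique minimal upper bound in $\mathcal E$, which is its join by Fact 1.

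The lower bounds in $\mathcal E$ of any subset form a nonempty set closed under these joins and under suprema of chains. This set has a maximal element by Zorn's lemma, and that element is its largest. Hence every subset has an infimum. ∎

## Appendix C. Proofs for Section 5

Let $X$ be a compact metrizable space with a closed order. Whenever $x\not\le y$, there is a continuous nondecreasing $g:X\to[0,1]$ with $g(x)>g(y)$ (Nachbin, 1965). Choose a sequence $(g_n)$ that is uniformly dense among the continuous nondecreasing functions $X\to[0,1]$. Then
$$x\le y\iff g_n(x)\le g_n(y)\ \text{ for all }n. \tag{1}$$
In particular, $(g_n)$ embeds $X$ homeomorphically in $[0,1]^{\mathbb N}$. The function $\rho=\sum_n2^{-n}g_n$ is continuous and strictly increasing.

If $q:(0,1)\to X$ is nondecreasing, each $g_n\circ q$ is monotone, so $q$ is Borel. Let $\lambda(q)$ be its law under Lebesgue measure. Clearly, $q\le q'$ pointwise implies $\lambda(q)\le\lambda(q')$.

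**Lemma 4.** *To each probability measure $\nu$ concentrated on a closed chain one can assign a nondecreasing map $q_\nu:(0,1)\to X$ such that:*

*(i) $\lambda(q_\nu)=\nu$, and $q_\nu$ takes values in every closed chain on which $\nu$ is concentrated;*

*(ii) if $\nu\le\nu'$, then $q_\nu\le q_{\nu'}$ pointwise, even when $\nu$ and $\nu'$ are concentrated on different chains.*

*Proof.* Let $C$ be a closed chain with $\nu(C)=1$. Then $\rho|_C$ is an order isomorphism and a homeomorphism onto a compact subset of $\mathbb R$. Let $Q$ be the left-continuous quantile function of the law of $\rho$ under $\nu$. Its values lie in $\rho(C)$. Set $q_\nu=(\rho|_C)^{-1}\circ Q$. This map is nondecreasing, left-continuous and $C$-valued, and it has law $\nu$.

Each $g_n\circ q_\nu$ is nondecreasing and left-continuous. It is therefore the left-continuous quantile function of the law of $g_n$ under $\nu$. By (1), $q_\nu$ does not depend on the choice of $C$, which completes (i).

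If $\nu\le\nu'$, the laws of $g_n$ under $\nu$ and $\nu'$ are stochastically ordered on $\mathbb R$. Hence $g_n\circ q_\nu\le g_n\circ q_{\nu'}$ for every $n$, and (1) gives (ii). ∎

For $\sigma\in\Sigma$, write
$$f_i^{\sigma,t}(x)=\int u_i(x,s_{-i},t)\,\sigma_{-i}(ds_{-i}).$$

**Lemma 5.** *Under the hypotheses of Theorem 4:*

*(i) $f_i^{\sigma,t}$ is a strictly pseudo supermodular objective;*

*(ii) $f_i^{\sigma',t'}\succeq f_i^{\sigma,t}$ whenever $(\sigma',t')\ge(\sigma,t)$;*

*(iii) $M(f_i^{\sigma,t})$ is a closed chain of firm points.*

*Proof.* Write $f=f_i^{\sigma,t}$.

(i) Integration against a probability measure preserves the strict inequalities. For semicontinuity, let $C\subset S_i$ be a nonempty chain. It is order-isomorphic to a subset of $\mathbb R$ through $\rho$. So it contains a nondecreasing cofinal sequence $(x_n)$ along which $f$ converges to its limit superior along increasing $C$.

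For each $s_{-i}$, cofinality and order upper semicontinuity give
$$\limsup_n u_i(x_n,s_{-i},t)\le u_i(\sup C,s_{-i},t).$$
Payoffs are bounded, so Fatou's lemma gives $\lim_nf(x_n)\le f(\sup C)$. The decreasing case is symmetric.

(ii) For $x\le x'$, the difference $u_i(x',s_{-i},t)-u_i(x,s_{-i},t)$ is bounded and Borel in $s_{-i}$, and nondecreasing in $(s_{-i},t)$. Its expectation weakly rises when we raise $t$ and then raise the opponents' lotteries one at a time.

(iii) Two incomparable maximizers would violate strict pseudo supermodularity, so $M(f)$ is a chain. Its points are firm by Proposition 1(c).

A convergent sequence in $M(f)$ has a monotone subsequence. Since the order is closed, the limit is the supremum or the infimum of that subsequence. It belongs to $M(f)$ by Fact 3(i). ∎

A profile $\sigma$ belongs to $\mathcal N(t)$ exactly when each $\sigma_i$ is concentrated on $M(f_i^{\sigma,t})$. By Lemmas 4 and 5, $q_{\sigma_i}$ is then defined, and all its values are firm maximizers of $f_i^{\sigma,t}$.

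**Proof of Theorem 4.** We begin with (ii). Let $U$ be the set of upper bounds of $A$ in $\Sigma$, and let
$$\mathcal C=\{(\tau,t''):t''\ge t,\ \tau\in\mathcal N(t'')\cap U\}.$$

*Step 1: separating each quantile.* For each player $i$ and each $r\in(0,1)$, define
$$Z_i(r)=\bigcap_{\sigma\in U}D(f_i^{\sigma,t})\ \cap\bigcap_{(\tau,t'')\in\mathcal C}\Big(D(f_i^{\tau,t''})\cap L_{q_{\tau_i}(r)}\Big).$$
By Theorem 1, $Z_i(r)$ has a largest element $w_i(r)$. The sets $Z_i(r)$ grow with $r$, so $w_i$ is nondecreasing.

Let $\alpha\in A$, say $\alpha\in\mathcal N(t')$ with $t'\le t$. The point $q_{\alpha_i}(r)$ maximizes $f_i^{\alpha,t'}$. By Lemmas 1(iv) and 5(ii), it lies in every set $D(\cdot)$ in the definition of $Z_i(r)$. By Lemma 4(ii), it lies below each $q_{\tau_i}(r)$. Hence it belongs to $Z_i(r)$, and
$$q_{\alpha_i}(r)\le w_i(r)\le q_{\tau_i}(r)\qquad\text{for all }\alpha\in A,\ (\tau,t'')\in\mathcal C,\ r\in(0,1). \tag{2}$$

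Set $\omega_i=\lambda(w_i)$. By (2), $\omega\in U$, and $\omega\le\tau$ for all $(\tau,t'')\in\mathcal C$.

*Step 2: a monotone best-response map.* If $\sigma\ge\omega$, then $\sigma\in U$, so $w_i(r)\in D(f_i^{\sigma,t})$ for every $r$. We may therefore define
$$p_i^\sigma(r)=\phi\big(f_i^{\sigma,t},w_i(r)\big),\qquad \Phi_i(\sigma)=\lambda(p_i^\sigma).$$
By Lemma 2, $p_i^\sigma(r)$ is nondecreasing in $r$ and in $\sigma$. It also satisfies $p_i^\sigma\ge w_i$. Thus $\Phi$ is a well-defined nondecreasing self-map of the complete pseudo lattice $U_\omega\subset\Sigma$.

Let $\sigma^*$ be its smallest fixed point. Each $\sigma_i^*=\Phi_i(\sigma^*)$ is concentrated on $M(f_i^{\sigma^*,t})$, so $\sigma^*\in\mathcal N(t)$. Since $\sigma^*\ge\omega$, it is an upper bound of $A$.

*Step 3: minimality.* Let $(\tau,t'')\in\mathcal C$, so that $\tau\in U_\omega$. By (2), $q_{\tau_i}(r)$ is a maximizer of $f_i^{\tau,t''}$ lying above $w_i(r)$. Lemma 2 gives
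$$p_i^\tau(r)\le\phi\big(f_i^{\tau,t''},w_i(r)\big)\le q_{\tau_i}(r).$$
Taking laws, $\Phi(\tau)\le\tau$. Fact 2 gives $\sigma^*\le\tau$, which proves (ii).

Part (i) follows, since every subset of $\mathcal N(t)$, including the empty set, has a supremum.

For (iii), suppose that $A\subset\mathcal N(t)$ consists of pure profiles. Each $q_{\alpha_i}$ is then constant, so its value belongs to $\bigcap_rZ_i(r)$. By Theorem 1, this intersection has a largest element. Replace $w_i$ by the constant function with that value.

Inequality (2) and the inclusion $w_i(r)\in Z_i(r)$ still hold, so Steps 2 and 3 apply unchanged. Every value of $\Phi$ is now pure, and hence so is the supremum $\sigma^*$. Infima follow by reversing all orders, which preserves the hypotheses. ∎

**Proof of Corollary 4.** The cone is defined by finitely many linear inequalities. These are the pseudo supermodularity inequalities for incomparable pairs, and the increasing-differences inequalities for $x<x'$ and $s_{-i}<s_{-i}'$.

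Let $h_i(x)=|L_x|$, a strictly increasing integer-valued function on $S_i$. For incomparable $x,y$ and $w\in x\curlyvee y$, we have $2^{h_i(w)}\ge2^{h_i(x)}+2^{h_i(y)}$. So the payoffs
$$u_i(s)=2^{h_i(s_i)}\Big(1+\sum_{j\ne i}h_j(s_j)\Big)$$
satisfy all the defining inequalities strictly, and the cone has nonempty interior.

The games in the cone that are not strictly pseudo supermodular lie in finitely many hyperplanes. Theorem 4 applies to all the others. ∎

**Proof of Proposition 2.** Let $P$ be a finite lattice. The players are the pairs $(\ell,k)\in P\times\{1,2\}$, and each chooses $0$ or $1$. Action $0$ pays zero. Action $1$ pays player $(\ell,k)$ one if
$$\ell\le\bigvee\{\ell':\text{some player }(\ell',k')\ne(\ell,k)\text{ chooses }1\},$$
and zero otherwise. This game has increasing differences, and the strictness assumption is vacuous.

In equilibrium, suppose $(\ell,k)$ chooses $1$ with positive probability. Then her twin $(\ell,3-k)$ strictly prefers $1$ and chooses it surely, and therefore so does she. So every equilibrium is pure, and twins act alike.

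Let $J$ be the set of labels $\ell$ whose players choose $1$. These players have no profitable deviation. The others have none exactly when $J$ contains every $\ell\le\bigvee J$. The equilibria thus correspond to the sets $L_x$ with $x\in P$, ordered by inclusion. ∎

**Proof of Corollary 5.** Fix $t$, and let $\kappa_i=1-\mu_i(S_i)>0$. The map $\nu_i\mapsto\mu_i+\kappa_i\nu_i$ is an order isomorphism from $\Sigma_i$ onto player $i$'s constrained strategy set. Define
$$u_i^\mu(s)=\int u_i(s_i,s'_{-i},t)\prod_{j\ne i}\big(\mu_j+\kappa_j\delta_{s_j}\big)(ds_j').$$
Player $i$'s payoff in the perturbed game is $\kappa_i\int u_i^\mu\,d\nu$ plus a term that does not depend on $\nu_i$. So the perturbed equilibria are order-isomorphic to the mixed equilibria of the game with payoffs $u_i^\mu$.

These payoffs are bounded and Borel. The arguments for Lemma 5(i)–(ii) show that they are order upper semicontinuous and strictly pseudo supermodular in $s_i$, and that they have increasing differences. Theorem 4(i) applies. ∎
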